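# The Sharp Threshold for Identifying Latent Groups from Interactions in Network Vector Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nodes of a network may differ only in how they influence and respond to one another. We determine how long a time series is needed to identify such latent groups in the grouped network vector autoregression, allowing every node its own momentum and fixed effect. For networks with $N$ nodes whose out-degrees share a diverging order $d$, we give an explicit critical length $T^*$, of order $d\log N$. With $(1+\epsilon)T^*$ periods, least squares recovers every membership. With $(1-\epsilon)T^*$ periods and Gaussian noise, no method does. Although the loss is non-convex, its global minimizer can be found in polynomial time all the way down to the threshold. When the network effects are distinct, neither connectivity nor expansion is required, and hubs are allowed. Tied effects are covered on networks that contain a quasi-random subnetwork. Above the threshold, the number of groups can be selected consistently and oracle inference is valid.

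## 1 Introduction

Time series on social and financial networks are usually heterogeneous across nodes, and latent groups describe this heterogeneity parsimoniously. Zhu, Xu and Fan (2025), hereafter ZXF, introduced the grouped network autoregression (GNAR), in which the effect of one node on another depends on the groups of both. These pairwise effects are the distinctive feature of the model. Yet its theory tells groups apart by their momentum and fixed effects, and ZXF close by observing that interactions do not drive their group structure.

Two users may post equally often and equally persistently, and differ only in whom they sway and who sways them. Can such groups be identified? How long a series does that take? Can it be done efficiently? We answer these questions for networks with growing, comparable out-degrees.

Let $A=(a_{ij})$ be the adjacency matrix of a directed network on $N$ nodes, with $a_{ii}=0$. Node $i$ follows the $n_i$ nodes in $\mathcal N_i=\{j:a_{ij}=1\}$ and is followed by the $m_i$ nodes in $\mathcal F_i=\{k:a_{ki}=1\}$. Put $w_{ij}=a_{ij}/n_i$ and $W=(w_{ij})$. Each node has a latent label $g_i\in\{1,\dots,G\}$, where $G\ge2$ is fixed. We observe $Y_{i0},\dots,Y_{iT}$ from
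$$
Y_{it}=\sum_{j=1}^N\beta^0_{g_ig_j}w_{ij}Y_{j(t-1)}+\nu_iY_{i(t-1)}+\mu_i+\varepsilon_{it}.\tag{1.1}
$$
The model of ZXF is the case $\nu_i=\nu_{g_i}$, $\mu_i=z_i^\top\zeta_{g_i}$. We leave $\nu_i$ and $\mu_i$ unrestricted, so the groups are defined by the interactions alone.

With $\sigma^2=\mathrm{var}(\varepsilon_{it})$, define for $a\ne g_i$
$$
I_{ia}=\frac1{8\sigma^2}\Big[\mathrm{var}\Big\{\sum_{j\in\mathcal N_i}w_{ij}(\beta^0_{ag_j}-\beta^0_{g_ig_j})Y_{jt}\Big\}+\mathrm{var}(Y_{it})\sum_{k\in\mathcal F_i}w_{ki}^2(\beta^0_{g_ka}-\beta^0_{g_kg_i})^2\Big].\tag{1.2}
$$
The first term is the evidence on $g_i$ in the node's own series. The second is the evidence in the series of its followers. The critical length $T^*=T^*(g)$ is the solution of
$$
\sum_{i=1}^N\sum_{a\ne g_i}\exp(-T^*I_{ia})=1.\tag{1.3}
$$

### 1.1 Comparison to existing works

Network autoregression goes back to Zhu et al. (2017). Latent groups were added by Zhu and Pan (2020), in line with the grouped panel literature (Bonhomme and Manresa, 2015; Su et al., 2016). The exact recovery theorem of ZXF requires that:

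- the groups differ in momentum or fixed effects;
- a positive fraction of the nodes have bounded out-degree;
- $T\gg n_{\max}^4(n_{\max}+\log N)^2$, where $n_{\max}=\max_in_i$.

It concerns a refined estimator that searches over all labelings of each node's followees, and their algorithm has only a local convergence guarantee. We need none of the three requirements and no refinement. On the other hand, ZXF allow bounded and widely varying out-degrees, which we do not.

Ren et al. (2026) extend the GNAR theory to several networks. Andreou et al. (2027) bound the probability of incorrect recovery for an estimator computed by mixed integer programming, also when the network is unknown. Martin et al. (2026) recover the communities of an unobserved network by spectral clustering. To our knowledge, no sharp threshold or polynomial-time guarantee has been published for groups defined by the coefficients $\beta^0_{g_ig_j}$.

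Our problem also resembles label recovery from independent noisy edge measurements. In that setting sharp thresholds are known on random graphs, where semidefinite programs attain them (Abbe et al., 2014; Hajek et al., 2016; Bandeira, 2018). General graphs are studied by Chen et al. (2016) and, with a degree-four relaxation, by Bello et al. (2021). Gaudio et al. (2024) find the threshold on geometric graphs, in one case under a distinctness assumption like ours.

We borrow three ideas from this literature: the benchmark of testing one label given all the others (Abbe and Sandon, 2015), the split of the noise into linear and bilinear parts, and the moment relaxation (Lasserre, 2001). In (1.1), however, links are not measured separately. All followees of a node enter one equation as dependent regressors, and the coefficients are unknown. At $T=T^*$ the information on a single link has order $\log N/d$, which may tend to zero.

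### 1.2 Main Contributions and Organization

We show that $T^*$ is the threshold for exact recovery, including the leading constant. It is attained by least squares and by a polynomial-time algorithm. We then derive consistent selection of $G$ and oracle inference.

The proof rests on one inequality, Proposition 1. Nodes whose data are noticeably misleading make up a vanishing share of every neighborhood. Changes to their labels therefore act almost orthogonally on the loss, even inside cliques or around hubs. The argument uses only sums of squares, so it applies to the loss and to its convex relaxation alike.

Section 2 treats estimation, Section 3 treats inference, and Section 4 concludes. All proofs are in the Appendix.

**Notations.** Write $[G]=\{1,\dots,G\}$, $\mathbf I$ for the identity matrix, $\circ$ for the entrywise product, and $\|\cdot\|$ for the Euclidean or operator norm. Let $\langle X,X'\rangle=\mathrm{tr}(XX'^\top)$, with norm $\|\cdot\|_F$. A link is a pair $(k,j)$ with $a_{kj}=1$. Sums over $(i,a)$ exclude $a=g_i$. Limits are taken as $N\to\infty$, and labelings are compared up to a permutation of $[G]$.

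## 2 Model Estimation

For $\beta\in[-1,1]^{G\times G}$ and $h\in[G]^N$, define the profile loss
$$
Q(\beta,h)=\frac1T\sum_{k=1}^N\min_{\mu,\nu}\sum_{t=1}^T\Big(Y_{kt}-\mu-\nu Y_{k(t-1)}-\sum_j\beta_{h_kh_j}w_{kj}Y_{j(t-1)}\Big)^2.\tag{2.1}
$$
The least squares estimator $(\hat\beta,\hat g)$ is any minimizer of (2.1).

### 2.1 An Optimization Algorithm

Call a function of $h$ *$r$-local* if it depends on at most $r$ coordinates. A *pseudo-expectation* is a linear functional $\tilde E$ on the span of the 4-local functions such that:

- (P1) $\tilde E1=1$, and $\tilde Ef\ge0$ for every nonnegative 4-local $f$;
- (P2) $\tilde Ef^2\ge0$ for every $f$ in the span of the 2-local functions.

Evaluation at a labeling is an example. Since $Q(\beta,\cdot)$ is a sum of 3-local functions, minimizing $\tilde EQ(\beta,h)$ is a semidefinite program of polynomial size. Put $x_{ia}=1(h_i=a)$. *Rounding* gives node $i$ a label that maximizes $\tilde Ex_{ia}$.

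Run steps (a)–(c) for every $\beta\in[-1,1]^{G\times G}$ whose entries are multiples of $1/N$.

- **(a)** Minimize $\tilde EQ(\beta,h)$ over pseudo-expectations, and record the rounded labeling.
- **(b)** Let $M_{kj}=\tilde E\beta_{h_kh_j}$, and call $(M_{i\cdot},M_{\cdot i})$ the profile of node $i$. For each ordered tuple $(i_1,\dots,i_G)$ of nodes, form a labeling $\check g$ that gives each node the index $a$ of the nearest profile among those of the $i_a$.
- **(c)** For each such $\check g$ and each integer $2\le r\le N$, repeat (a) under the additional constraints $\tilde E\{x_{ia}\sum_j1(h_j\ne\check g_j)\}\le r\tilde Ex_{ia}$ for all $i$ and all $a\in[G]$.
- **(d)** Among all recorded labelings, return one that minimizes $\min_\beta Q(\beta,h)$.

Each program is solved to additive accuracy $N^{-3}Q(0,h)$, a quantity that does not depend on $h$. The feasible sets are bounded and contain a ball of inverse polynomial radius around a product measure. For fixed $G$, the ellipsoid method (Grötschel et al., 1988) therefore runs the algorithm in polynomial time. Steps (b) and (c) are needed only when $\beta^0$ has ties.

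### 2.2 Conditions for Exact Recovery

The matrix $\beta^0$, the noise law and the constants $\rho\in(0,1)$ and $c_0>0$ are fixed. Everything else may vary with $N$.

**Condition 1 (Distribution).** The $\varepsilon_{it}$ are i.i.d. sub-Gaussian with mean zero and variance $\sigma^2>0$. The process is stationary, and $\max_i|\nu_i|+\max_{a,b}|\beta^0_{ab}|\le\rho$.

**Condition 2 (Out-degrees).** $c_0d\le n_i\le d$ for all $i$, where $d\to\infty$.

Call a node *mixed* if it follows, and is followed by, at least $c_0d$ members of every group.

**Condition 3 (Identifiability).** One of the following holds.

- (a) The entries of $\beta^0$ are distinct, and every group contains at least $c_0N$ mixed nodes.
- (b) No two groups have both the same row and the same column of $\beta^0$, and $\max_im_i\le d/c_0$. Moreover, every node is mixed in some subnetwork $A'\le A$ with $\|A'-(d'/N)\mathbf 1\mathbf 1^\top\|=o(d)$ for some $d'\in[c_0d,d]$.

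The degree $d$ may grow arbitrarily slowly or be as large as $N-1$. Condition 3(a) covers generic network effects. The network may be disconnected, may consist of cliques, and may have nodes with $N-1$ followers or with none. For i.i.d. labels, the requirement on mixed nodes holds as soon as a positive fraction of the nodes have at least of order $d$ followers.

Condition 3(b) allows ties. Examples are a common within-group effect, and groups that differ only in their influence on others. Ties do require some assumption on the topology. Suppose $G=2$, $\beta^0_{11}=\beta^0_{22}$ and $\beta^0_{12}=\beta^0_{21}$. Swapping the labels in one component of a disconnected network then leaves the law of the data unchanged.

### 2.3 The Sharp Threshold

Under Conditions 1–3 we have $T^*\asymp d\log N$ (Lemma 1).

**Theorem 1.** *Assume Conditions 1–3 and $T\ge c\,d\log N$ for some constant $c>0$. Fix $\epsilon\in(0,1)$. With probability tending to one, every minimizer of (2.1) misclassifies at most*
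$$
\sum_{i,a}\exp\{-(1-\epsilon)TI_{ia}\}
$$
*nodes. Consequently, if $T\ge(1+\epsilon)T^*$, then with probability tending to one every minimizer recovers all memberships.*

The next theorem shows that no procedure succeeds with a shorter series, even if it knows all the parameters.

**Theorem 2.** *Assume Conditions 1–2 with Gaussian noise. Let $\beta^0$, $\sigma$, the $\nu_i$ and the stationary means $EY_{it}$ be known and the same for all labelings. Draw $g$ from any prior under which changing one label changes the probability by a factor of at most $N^{o(1)}$. Fix $\epsilon\in(0,1)$, and let $\mathcal G$ be a set of labelings that satisfy Condition 3 and $T\le(1-\epsilon)T^*(g)$. Then every estimator satisfies*
$$
P(g\in\mathcal G\text{ and the estimator recovers all memberships})\to0.
$$

Admissible priors include i.i.d. labels with fixed positive probabilities. They also include any fixed labeling whose entries are independently resampled with probability $1/\log N$. The setting of Theorem 2 contains the model of ZXF with a common momentum and $\zeta_a=0$.

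**Theorem 3.** *Assume Conditions 1–3 and $T\ge(1+\epsilon)T^*$ for a fixed $\epsilon>0$. With probability tending to one, the algorithm of Section 2.1 returns the true memberships, and hence the global minimizer of (2.1).*

Thus unknown parameters, unknown labels of the other nodes, and the restriction to polynomial time all cost nothing to first order. On random networks the threshold has a closed form.

**Corollary 1.** *Assume Condition 1 with $\nu_i\equiv\nu$. Let links be present independently with probability $\bar d/N$, where $\log N\ll\bar d\ll N$. Let the labels be i.i.d. with positive probabilities $\pi_b$, independently of the network. If no two groups share both their row and their column of $\beta^0$, then Conditions 2 and 3(b) hold with probability tending to one, and*
$$
T^*=\{1+o_p(1)\}\,\frac{8(1-\nu^2)\,\bar d\log N}{\min_{a\ne a'}\sum_b\pi_b\{(\beta^0_{ab}-\beta^0_{a'b})^2+(\beta^0_{ba}-\beta^0_{ba'})^2\}}.
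$$

### 2.4 Consistent Selection of $G$

Fix $G_{\max}\ge G$. Let $Q^{(G')}$ be the minimum of (2.1) with $G'$ groups, or the loss attained by the algorithm. As in ZXF, let $\hat G$ minimize $\log Q^{(G')}+\lambda G'$ over $G'\le G_{\max}$. Put
$$\delta=(1/d+1/\log N)^{1/2}.$$

**Theorem 4.** *Under the assumptions of Theorem 3, if $d\lambda\to0$ and $d\lambda/\delta^{1/2}\to\infty$, then $P(\hat G=G)\to1$.*

## 3 Model Inference

We return to the model of ZXF, with $\nu_i=\nu_{g_i}$ and $\mu_i=z_i^\top\zeta_{g_i}$ for deterministic covariates $z_i$ of fixed dimension. Let $\vartheta_a=(\beta^0_{a1},\dots,\beta^0_{aG},\nu_a,\zeta_a^\top)^\top$. Estimate it by pooled least squares over the nodes with $\hat g_i=a$. The regressors are $\sum_jw_{ij}Y_{j(t-1)}1(\hat g_j=b)$ for $b\in[G]$, together with $Y_{i(t-1)}$ and $z_i$. Write $\mathcal X_a$ for the design matrix and $\hat\sigma^2=Q(\hat\beta,\hat g)/N$.

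**Theorem 5.** *Under the assumptions of Theorem 3, suppose that $\sum_{i:g_i=a}z_iz_i^\top$ is nonsingular. Then, after relabeling, for every deterministic sequence $v\ne0$,*
$$
\frac{v^\top(\hat\vartheta_a-\vartheta_a)}{\hat\sigma\{v^\top(\mathcal X_a^\top\mathcal X_a)^{-1}v\}^{1/2}}\xrightarrow{d}N(0,1).
$$
*The network effects are estimated with error $O_p\{(d/(NT))^{1/2}\}$.*

The usual confidence intervals are therefore valid on networks with growing degrees, which Condition 7 of ZXF excludes.

## 4 Concluding Remarks

Interactions alone identify the groups of the GNAR model, and (1.3) gives the required length of the series to first order.

The results have four limits. First, the lower bound is for Gaussian noise and known nuisance parameters that do not depend on the labels. If momentum or mean levels are tied to the groups, $T^*$ is sufficient but need not be necessary. Second, we do not treat bounded or widely varying out-degrees. Third, we do not treat tied effects on poorly connected networks, where whole regions may be mislabeled together. Fourth, our algorithm establishes tractability but is too slow for large networks. Attaining $T^*$ on general networks with a fast iterative method remains open.

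## Appendix: Technical Proofs

### A.1 Preliminaries

Take $\sigma=1$. Let $y_t$ be the centered vector of responses and $\Gamma=\mathrm{cov}(y_t)$. Write $\langle X,X'\rangle_\Gamma=\mathrm{tr}(X\Gamma X'^\top)$, with norm $\|\cdot\|_\Gamma$. Let $B(\beta,h)=(w_{kj}\beta_{h_kh_j})$ and $\Phi=\mathrm{diag}(\nu_i)+B(\beta^0,g)$, so that $y_t=\Phi y_{t-1}+\varepsilon_t$.

A *link matrix* $X$ is one that vanishes off the links, and $X_k$ denotes its $k$th row restricted to $\mathcal N_k$. Let $D^{ia}$ be the change in $B(\beta^0,g)$ when $g_i$ is replaced by $a$. Then $8I_{ia}=\|D^{ia}\|_\Gamma^2$.

Put $s_i=(d+m_i)/d^2$. We assume $T\ge c\,d\log N$, so that
$$
s_i\ge\frac1d,\qquad\sum_is_i\le\frac{2N}d,\qquad\frac{\log N}T\le\frac Cd,\qquad\frac1d+\frac{d+\log N}T\le C\delta^2\to0.\tag{A.1}
$$
Positive constants $c,C$ may change from line to line and do not depend on $N$ or $T$.

We use four known results. For (T1), (T2) and (T4), see Vershynin (2018, Sections 6.2, 8.6 and 7.2). For (T3), see Bandeira and van Handel (2016, Theorem 3.1).

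- **(T1) Hanson–Wright.** If $V\in\mathbb R^n$ is the image of the innovations under a linear map of bounded norm, then $|\|V\|^2-E\|V\|^2|\le C(\sqrt{nz}+z)$ with probability at least $1-2e^{-z}$.
- **(T2) Talagrand.** Suppose a random vector $\xi$ satisfies $P(|\langle H,\xi\rangle|>z\|H\|)\le2e^{-z^2}$ for all vectors $H$ and all $z>0$. Then $E\sup\langle H,\xi\rangle\le CE\sup\langle H,Z\rangle$ over any bounded symmetric set of vectors $H$, where $Z$ is standard Gaussian.
- **(T3)** An $N\times N$ matrix with independent $N(0,b_{kj}^2)$ entries has expected norm at most $C(\max_k\|b_{k\cdot}\|+\max_j\|b_{\cdot j}\|+\max|b_{kj}|\sqrt{\log N})$.
- **(T4) Slepian.** The maximum of jointly Gaussian standard variables decreases stochastically when their correlations increase.

**Lemma 1.** *We have $\Gamma\succeq\mathbf I$ and, for $u\ge0$,*
$$
|\mathrm{cov}(y_{j(t+u)},y_{lt})|\le C(1+u)\rho^u\{1(j=l)+1/d\}.\tag{A.2}
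$$
*For any set of at most $2d+2$ nodes, the covariance matrix of their series over all times has norm at most $C$. In particular, $\|X\|_F\le\|X\|_\Gamma\le C\|X\|_F$ for link matrices. Moreover, $I_{ia}\asymp s_i$, $T^*\asymp d\log N$, and*
$$
|(D^{ia}\Gamma)_{kj}|\le\frac Cd\Big[1(k=i)+1(k\in\mathcal F_i)\{1(j=i)+1/d\}\Big].\tag{A.3}
$$

*Proof.* The series $\Gamma=\sum_{q\ge0}\Phi^q\Phi^{q\top}$ gives $\Gamma\succeq\mathbf I$. The absolute row sums of $\Phi^q$ are at most $\rho^q$. With $V=\mathrm{diag}(\nu_i)$,
$$\Phi^q-V^q=\sum_{r<q}\Phi^rB(\beta^0,g)V^{q-1-r}.$$
Hence the off-diagonal entries of $\Phi^q$ are at most $q\rho^q/(c_0d)$ in absolute value.

The covariance in (A.2) equals $\sum_q\sum_k(\Phi^{u+q})_{jk}(\Phi^q)_{lk}$. When $j\ne l$, each product contains an off-diagonal entry. This proves (A.2). The norm bound follows by summing rows. The bound (A.3) follows because $D^{ia}$ has entries $O(1/d)$ and is supported on the links at $i$.

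The same fact gives $\|D^{ia}\|_F^2\le Cs_i$. Under Condition 3(a), all $n_i+m_i$ of these entries have absolute value at least $c/d$. Under 3(b), at least $c_0d$ of them do, and $s_i\le C/d$. Thus $I_{ia}\asymp s_i$. At least half of the nodes have $m_i\le2d$, so (1.3) gives $T^*\asymp d\log N$. ∎

### A.2 Concentration

Partition each $\mathcal F_i$ into $\lceil m_i/d\rceil\le ds_i$ parts of size at most $d$. A *block* is a set $F\cup\{i\}$, where $F$ is $\mathcal N_i$ or one of these parts. There are at most $3N$ blocks.

Let $\mathcal V$ consist of the coordinate vectors, the rows of the matrices $D^{ia}$, and the vectors $v_{kb}=(w_{kj}1(g_j=b))_j$. Let $\hat\Gamma$, $\bar y$ and $\bar\varepsilon$ be the averages over $t=1,\dots,T$ of $y_{t-1}y_{t-1}^\top$, $y_{t-1}$ and $\varepsilon_t$.

**Lemma 2.** *The event $\mathcal E$ on which the following bounds hold has probability tending to one.*

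- *(E1) For every block $K$, $\|(\hat\Gamma-\Gamma)_K\|+\|\bar y_K\|+\|\bar\varepsilon_K\|\le C\delta$.*
- *(E2) For all $u,v\in\mathcal V$, $|u^\top(\hat\Gamma-\Gamma)v|\le Cd^{-1/2}\|u\|\|v\|$ and $|v^\top\bar y|+|v^\top\bar\varepsilon|\le Cd^{-1/2}\|v\|$.*
- *(E3) Uniformly over $v\in\mathcal V$, $T^{-1}\sum_t(v^\top y_{t-1})^21(|v^\top y_{t-1}|>d^{1/4}\|v\|)\le o(1)\|v\|^2$.*

*Proof.* Let $v$ be a unit vector with at most $2d+2$ nonzero entries. By Lemma 1, (T1) applies to $v^\top y_{t-1}$ over any fixed set of times. Also, $\sqrt Tv^\top\bar y$ and $\sqrt Tv^\top\bar\varepsilon$ are uniformly sub-Gaussian.

Taking $z=C\log N$ and polarizing gives (E2). Taking $z=C(d+\log N)$ on a $1/4$-net of each block gives (E1).

On (E2), at most $CT/\sqrt d$ times contribute to (E3). There are $e^{o(T)}$ sets of at most that many times, and $\log N=o(T)$. Applying (T1) to all of them, with a suitable $z=o(T)$, gives (E3). ∎

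Define $\xi=T^{-1}\sum_t\varepsilon_ty_{t-1}^\top$, $U_{ia}=\langle D^{ia},\xi\rangle$ and $\Lambda=\mathrm{diag}(s_i)$. Let
$$\mathcal W=\Big\{i:\max_a|U_{ia}|>\delta^{1/2}s_i\Big\}.$$

**Lemma 3.** *With probability tending to one, $\mathcal E$ occurs and the following hold.*

- *(a) $\|\Lambda^{-1/2}(W\circ\xi)\Lambda^{-1/2}\|\le\delta^{1/2}$.*
- *(b) $\max_k|\xi_{kk}|\le Cd^{-1/2}$. Also, $|\langle H,\xi\rangle|\le Cs_i$ whenever $H$ is $W$ restricted to the links from $i$ to one group, or from one group to $i$. In particular, $|U_{ia}|\le Cs_i$.*
- *(c) For all $i$, $|\mathcal W\cap\mathcal N_i|\le C\delta d$ and $|\mathcal W\cap\mathcal F_i|\le C\delta d^2s_i$.*

*Moreover, for fixed $\gamma\in(0,1/4)$, all large $N$ and all $(i,a)$,*
$$
P\{\mathcal E,\ U_{ia}>4(1-\gamma)I_{ia}\}\le\exp\{-(1-3\gamma)TI_{ia}\}.\tag{A.4}
$$

*Proof.* Let $\psi$ be the cumulant generating function of the noise. Then $\psi(z)\le Cz^2$, and $\psi(z)\sim z^2/2$ as $z\to0$. For a fixed matrix $H$, successive conditioning gives
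$$
E\exp\Big\{T\langle H,\xi\rangle-\sum_{k,t}\psi\big((Hy_{t-1})_k\big)\Big\}=1.\tag{A.5}
$$
If $H$ is supported on the links and the diagonal, (E1) bounds the sum in (A.5) by $CT\|H\|_F^2$. Therefore
$$
P(\mathcal E,\ |\langle H,\xi\rangle|>z\|H\|_F)\le2e^{-cTz^2}.\tag{A.6}
$$
Part (b) follows from (A.6), (A.1) and a union bound.

For (a), apply (T2) to the link entries of $c\sqrt T1_{\mathcal E}\xi$. Then apply (T3) with $b_{kj}^2=w_{kj}^2/(Ts_ks_j)$. These variances are at most $C/T$, and their row and column sums are at most $Cd/T$. So the expected norm on $\mathcal E$ is $O(\delta)$, and Markov's inequality gives (a).

For (c), fix a block $K$ and a unit vector $(u_{ia})_{i\in K}$. Each link has two endpoints, so $\|\sum u_{ia}D^{ia}/\sqrt{s_i}\|_F\le C$. By (A.6), a net and a union bound, every block satisfies
$$\sum_{i\in K}\sum_aU_{ia}^2/s_i\le C(d+\log N)/T\le C\delta^2.$$
Each node of $\mathcal W$ contributes at least $\delta/d$ to this sum. Hence every block contains at most $C\delta d$ such nodes, which gives (c).

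Finally, take $H=D^{ia}/2$ in (A.5). Its rows $v$ have norm $O(d^{-1/2})$. Thus the terms with $|v^\top y_{t-1}|\le d^{1/4}\|v\|$ have arguments that tend to zero uniformly. The remaining terms are negligible by (E3). On $\mathcal E$, the sum in (A.5) is therefore at most $\{1+o(1)\}T\|H\|_\Gamma^2/2=\{1+o(1)\}TI_{ia}$. Markov's inequality gives (A.4). ∎

In Sections A.3 and A.4 we work on the event of Lemma 3. All bounds there are deterministic on that event.

### A.3 The loss function

For a link matrix $R$, let $[R]=\max_is_i^{-1}\sum w_{kj}|R_{kj}|$, where the sum is over the links with endpoint $i$. Put
$$X=B(\beta,h)-B(\beta^0,g),\qquad\Delta_\beta=B(\beta,h)-B(\beta,g),\qquad\eta=\max_{a,b}|\beta_{ab}-\beta^0_{ab}|.$$

**Lemma 4.** *There are matrices $S_k$ with $\|S_k-\Gamma_{\mathcal N_k}\|\le C\delta$, and link matrices $R_\beta$ with $[R_\beta]\le C(\delta+\eta)$, none depending on $h$, such that*
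$$
Q(\beta,h)-Q(\beta^0,g)=\|X\|_S^2-2\langle X,\xi+R_{\beta^0}\rangle,\tag{A.7}
$$
$$
Q(\beta,h)-Q(\beta,g)=\|\Delta_\beta\|_S^2-2\langle\Delta_\beta,\xi+R_\beta\rangle,\tag{A.8}
$$
*where $\|X\|_S^2=\sum_kX_k^\top S_kX_k$. In (A.7), the pair $(\beta,h)$ may use any number of groups.*

*Proof.* Let $\tilde\Gamma=\hat\Gamma-\bar y\bar y^\top$ and $\phi_k=(\xi_{kk}-\bar\varepsilon_k\bar y_k)/\tilde\Gamma_{kk}$. Projecting out the constant and the own lag in equation $k$ gives (A.7), with
$$
(S_k)_{jl}=\tilde\Gamma_{jl}-\tilde\Gamma_{jk}\tilde\Gamma_{kl}/\tilde\Gamma_{kk},\qquad(R_{\beta^0})_{kj}=-\bar\varepsilon_k\bar y_j-\phi_k\tilde\Gamma_{kj}.
$$
For a block $F\cup\{i\}$, (A.2) and (E1) give $\|(\tilde\Gamma_{ij})_{j\in F}\|\le C\delta$. Also $\tilde\Gamma_{kk}\ge1/2$. The bound on $S_k$ follows.

All of $\phi_k$, $\bar\varepsilon_k$ and $\bar y_k$ are $O(d^{-1/2})$. Consider the links from $i$ to $F=\mathcal N_i$, or from a part $F\subset\mathcal F_i$ to $i$. On these links the entries of $R_{\beta^0}$ have Euclidean norm $O(\delta d^{-1/2})$, and hence absolute sum $O(\delta)$. Node $i$ has at most $2ds_i$ such sets $F$, so $[R_{\beta^0}]\le C\delta$.

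Now write $X=\Delta_\beta+H$, where the $k$th row of $H$ is $\sum_b(\beta-\beta^0)_{g_kb}v_{kb}$. Then (A.7) implies (A.8) with $(R_\beta)_k=(R_{\beta^0})_k-S_kH_k$. By (A.2) and (E2), all entries of $\tilde\Gamma v_{kb}$ are $O(1/d)$. Hence all entries of $S_kH_k$ are $O(\eta/d)$, which adds $O(\eta)$ to $[R_\beta]$. ∎

By (P2), $(f,f')\mapsto\tilde Eff'$ is a semi-inner product on the span of the 2-local functions. For functions $f_k$ of $h_k$ and $f'_j$ of $h_j$, Lemma 3(a) therefore gives
$$
\Big|\sum_{k,j}w_{kj}\xi_{kj}\tilde Ef_kf_j'\Big|\le\delta^{1/2}\Big(\sum_ks_k\tilde Ef_k^2\Big)^{1/2}\Big(\sum_js_j\tilde Ef_j'^2\Big)^{1/2}.\tag{A.9}
$$
The function $X_{kj}/w_{kj}$ is a sum of boundedly many such products with bounded factors. Combining (A.7), (A.9) and (A.1), for any fixed number of groups and any $\tilde E$,
$$
\tfrac12\tilde E\|X\|_F^2-C\delta^{1/2}\frac Nd\ \le\ \tilde EQ(\beta,h)-Q(\beta^0,g)\ \le\ C\tilde E\|X\|_F^2+C\delta^{1/2}\frac Nd.\tag{A.10}
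$$

The function $f_{kj}=(\beta_{h_kh_j}-\beta^0_{g_kg_j})^2$ has the same product structure. Under Condition 3(b), this gives $\sum_{k,j}(a'_{kj}-d'/N)\tilde Ef_{kj}=o(dN)$. Consequently,
$$
\tilde E\|X\|_F^2=o(N/d)\quad\text{implies}\quad\sum_{k,j=1}^N\tilde E(\beta_{h_kh_j}-\beta^0_{g_kg_j})^2=o(N^2).\tag{A.11}
$$
Under 3(b), each group emits at least $c_0dN$ links, so it has at least $c_0N$ members.

**Lemma 5.** *Let $(\beta,h)$ use $G'\le G$ groups and satisfy $\|X\|_F^2=o(N/d)$. Then $G'=G$ for large $N$, and $\eta=o(1)$ after relabeling. Under Condition 3(b), $h$ then also has $o(N)$ errors.*

*Proof.* Under 3(a), the sum of $f_{kj}$ over all links is $o(dN)$. So each group $a$ has a mixed node $i_a$ for which the sum over its own links is $o(d)$. Put $\tau(a)=h_{i_a}$. Every entry in row $a$ of $\beta^0$ is then within $o(1)$ of an entry in row $\tau(a)$ of $\beta$. The same holds for columns.

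The entries of $\beta^0$ are distinct, so $G'=G$ and these matchings are bijective. It follows that $\tau$ is a permutation. Furthermore, $\beta_{\tau(a)\tau(b)}$ is close both to an entry in row $a$ and to an entry in column $b$ of $\beta^0$. That entry must be $\beta^0_{ab}$.

Under 3(b), let $N_{aa'}=|\{i:g_i=a,\ h_i=a'\}|$. By (A.11),
$$\sum_{a,a',b,b'}N_{aa'}N_{bb'}(\beta_{a'b'}-\beta^0_{ab})^2=o(N^2).$$
Let $\tau(a)$ maximize $N_{aa'}$ over $a'$. Then $\beta_{\tau(a)\tau(b)}-\beta^0_{ab}\to0$. Distinct groups differ in their row or their column, so $\tau$ is injective and $G'=G$. Relabel so that $\tau$ is the identity. For $a\ne a'$, the terms that pair $N_{aa'}$ with some $N_{bb}$ sum to at least $cN\cdot N_{aa'}$. Hence $N_{aa'}=o(N)$. ∎

### A.4 The key inequality

Write $\Delta=\Delta_{\beta^0}$ and $\chi_i=1(h_i\ne g_i)$. For a pseudo-expectation, put
$$p_{ia}=\tilde Ex_{ia},\qquad p_i=\tilde E\chi_i,\qquad\varrho=\sum_is_ip_i.$$

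**Lemma 6.** *Under Condition 3(a), every $\tilde E$ satisfies*
$$
\tilde E\|\Delta\|_F^2\ge c\varrho.\tag{A.12}
$$
*Under 3(b), (A.12) holds whenever $\tilde E(\sum_i\chi_i)^2\le o(N)\sum_ip_i$.*

*Proof.* Under 3(a), $\Delta_{kj}^2\ge c(\chi_k+\chi_j)/d^2$ on every link, and summing gives the claim. Under 3(b), use
$$
(\beta^0_{h_kh_j}-\beta^0_{g_kg_j})^2\ge(\beta^0_{h_kg_j}-\beta^0_{g_kg_j})^2+(\beta^0_{g_kh_j}-\beta^0_{g_kg_j})^2-8\chi_k\chi_j.
$$
Sum over the links of $A'$. Since every node is mixed, the first two terms contribute at least $cd\sum_ip_i$. By (P2), the last term is controlled by
$$\tilde E\chi^\top A'\chi\le\frac{d'}N\tilde E\Big(\sum_i\chi_i\Big)^2+o(d)\sum_ip_i=o(d)\sum_ip_i.$$
Finally, $w_{kj}\ge1/d$ on links and $s_i\le C/d$. ∎

**Proposition 1.** *Fix $\gamma\in(0,1/4)$ and let $\mathcal B=\{i:U_{ia}>4(1-\gamma)I_{ia}\text{ for some }a\}$. For large $N$, uniformly over $\beta$ with $\eta=o(1)$ and over pseudo-expectations satisfying (A.12),*
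$$
\tilde EQ(\beta,h)-Q(\beta,g)\ge c\gamma\varrho-C\sum_{i\in\mathcal B}s_i.
$$

*Proof.* **Step 1: reduction to the nodes in $\mathcal W$.** On a link $(k,j)$,
$$
\begin{aligned}
\beta_{h_kh_j}-\beta_{g_kg_j}={}&\sum_{a\ne g_k}x_{ka}(\beta_{ag_j}-\beta_{g_kg_j})+\sum_{b\ne g_j}x_{jb}(\beta_{g_kb}-\beta_{g_kg_j})\\
&+\sum_{a\ne g_k,\,b\ne g_j}x_{ka}x_{jb}(\beta_{ab}-\beta_{ag_j}-\beta_{g_kb}+\beta_{g_kg_j}).
\end{aligned}
$$
By Lemma 3(b), the first two sums contribute $\sum_{i,a}p_{ia}U_{ia}+O(\eta\varrho)$ to $\tilde E\langle\Delta_\beta,\xi\rangle$. The nodes outside $\mathcal W$ account for $O(\delta^{1/2}\varrho)$ of this.

The third sum is a bounded combination of at most $G^4$ products $f_kf'_j$ with $|f_k|\le\chi_k$ and $|f_j'|\le\chi_j$. By (A.9), it contributes $O(\delta^{1/2}\varrho)$.

Next, $|(\Delta_\beta)_{kj}|\le2w_{kj}(\chi_k+\chi_j)$. This gives $|\tilde E\langle\Delta_\beta,R_\beta\rangle|\le2[R_\beta]\varrho$ and $\tilde E\|\Delta_\beta\|_F^2\le C\varrho$. In the same way, $\tilde E\|\Delta_\beta-\Delta\|_F^2\le C\eta^2\varrho$. By (P2) and the Cauchy–Schwarz inequality, $\tilde E\|\Delta_\beta\|_S^2=\tilde E\|\Delta\|_\Gamma^2+o(\varrho)$. Thus (A.8) becomes
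$$
\tilde EQ(\beta,h)-Q(\beta,g)=\tilde E\|\Delta\|_\Gamma^2-2\sum_{i\in\mathcal W}\sum_ap_{ia}U_{ia}+o(\varrho).\tag{A.13}
$$

**Step 2: near orthogonality.** Put $H=\sum_{i\in\mathcal W}\sum_ax_{ia}D^{ia}$, and let $L$ denote either $\Delta$ or $H$. Suppose $i\in\mathcal W$ and $h_i=a$. Then $(L-D^{ia})_{kj}$ is $O(1/d)$, and it vanishes unless an endpoint of the link other than $i$ is mislabeled. The function $x_{ia}(L-D^{ia})_{kj}$ is 3-local, so (P1) gives
$$
|\tilde E\,x_{ia}(L-D^{ia})_{kj}|\le\frac Cd\{p_k1(k\ne i)+p_j1(j\ne i)\}.
$$
Multiply by the bound (A.3), and sum over links, over $i\in\mathcal W$ and over $a$. This yields
$$
\Big|\tilde E\langle L,H\rangle_\Gamma-8\sum_{i\in\mathcal W}\sum_ap_{ia}I_{ia}\Big|\le\frac C{d^2}\sum_{i\in\mathcal W}\Big\{\sum_{j\in\mathcal N_i}p_j+\sum_{k\in\mathcal F_i}p_k+\frac1d\sum_{k\in\mathcal F_i}\sum_{j\in\mathcal N_k}(p_k+p_j)\Big\}.
$$
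After interchanging the sums, the right side equals
$$
\frac C{d^2}\Big\{\sum_jp_j|\mathcal W\cap\mathcal F_j|+\sum_kp_k|\mathcal W\cap\mathcal N_k|+\frac1d\sum_{\text{links }(k,j)}(p_k+p_j)|\mathcal W\cap\mathcal N_k|\Big\}.
$$
By Lemma 3(c), this is at most $C\delta\varrho$. Since $\tilde E\|\Delta-H\|_\Gamma^2\ge0$ by (P2),
$$
\tilde E\|\Delta\|_\Gamma^2\ge2\tilde E\langle\Delta,H\rangle_\Gamma-\tilde E\|H\|_\Gamma^2\ge8\sum_{i\in\mathcal W}\sum_ap_{ia}I_{ia}-C\delta\varrho.\tag{A.14}
$$

**Step 3: conclusion.** In (A.13), bound a fraction $\gamma$ of $\tilde E\|\Delta\|_\Gamma^2$ by (A.12) and the rest by (A.14). The result is at least
$$
c\gamma\varrho+\sum_{i\in\mathcal W}\sum_ap_{ia}\{8(1-\gamma)I_{ia}-2U_{ia}\}-o(\varrho).
$$
The terms with $i\notin\mathcal B$ are nonnegative. The others are at least $-Cs_i$ by Lemma 3(b). ∎

### A.5 Proofs of Theorems 1 and 3

*Proof of Theorem 1.* Let $\tilde E$ be evaluation at $\hat g$. Since $Q(\hat\beta,\hat g)\le Q(\beta^0,g)$, (A.10) gives $\|X\|_F^2=o(N/d)$. By Lemmas 5 and 6, after relabeling we have $\eta=o(1)$ and (A.12).

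Since also $Q(\hat\beta,\hat g)\le Q(\hat\beta,g)$, Proposition 1 with $\gamma=\epsilon/4$ bounds the number of errors by
$$d\varrho\le C\gamma^{-1}\sum_{i\in\mathcal B}ds_i.$$
By (A.4), the expectation of this bound on $\mathcal E$ is at most $C\gamma^{-1}\sum_{i,a}ds_ie^{-(1-3\gamma)TI_{ia}}$. Now $TI_{ia}\ge c\,ds_i\log N$ and $ds_i\ge1$, so $ds_ie^{-\gamma TI_{ia}}\to0$ uniformly. Markov's inequality gives the first claim.

If $T\ge(1+\epsilon)T^*$, apply the first claim with an $\epsilon'$ such that $(1-\epsilon')(1+\epsilon)>1$. By (1.3), the bound is then less than one. ∎

*Proof of Theorem 3.* By Theorem 1, it suffices to show that $g$ is among the recorded labelings. Choose $\gamma$ with $(1-3\gamma)(1+\epsilon)>1$. By (A.4), (1.3) and $T^*I_{ia}\ge c\log N$, the set $\mathcal B$ is empty with probability tending to one.

Let $\beta$ be a grid point nearest to $\beta^0$. We have $Q(\beta^0,g)=N\{1+o_p(1)\}$, because the $k$th summand equals $T^{-1}\sum_t\varepsilon_{kt}^2-O(1/d)$. By (A.10), $Q(0,h)\le CN$, so the programs are solved to accuracy $CN^{-2}$.

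Consider a program for which evaluation at $g$ is feasible and all feasible points satisfy (A.12). By Proposition 1, its computed solution has $\varrho\le CN^{-2}$. Then all $p_i<1/2$, and rounding returns $g$. Under Condition 3(a), Lemma 6 shows that the program in step (a) is of this kind.

Under 3(b), the solution in step (a) satisfies $\tilde EQ(\beta,h)\le Q(\beta,g)+CN^{-2}$. Using both sides of (A.10), we obtain $\tilde E\|X\|_F^2=o(N/d)$. By (A.11) and the Cauchy–Schwarz inequality,
$$\sum_{k,j}(M_{kj}-\beta^0_{g_kg_j})^2=o(N^2).$$
The true profiles of different groups are at squared distance at least $cN$. Each group contains a node whose profile is within squared distance $o(N)$ of its true profile. For the tuple of these nodes, $\check g$ has $r_0=o(N)$ errors.

Take $r=r_0+2$ in step (c). Evaluation at $g$ is feasible. Since $\chi_j\le1(h_j\ne\check g_j)+1(\check g_j\ne g_j)$, every feasible point satisfies $\tilde E(\chi_i\sum_j\chi_j)\le2rp_i$ for all $i$. Lemma 6 then gives (A.12), and this program returns $g$. ∎

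### A.6 Proof of Theorem 2

**Step 1: removing the initial law.** Subtract the known means. Suppose the process is started from zero at time $-L$, where $L=\lceil C\log N\rceil$. The covariance of $y_0$ then changes by $\Phi^L\Gamma\Phi^{L\top}$, whose entries are $O(\rho^{2L})$. Since $\Gamma\succeq\mathbf I$, the law of the data changes by $o(1)$ in total variation, uniformly in $g$.

Revealing more periods can only help the estimator, and $L=o(d\log N)$. We may therefore assume that $y_0=0$ and that $c\,d\log N\le T\le(1-\epsilon/2)T^*(g)$ for all $g\in\mathcal G$.

The covariance series in the proof of Lemma 1 is now truncated, so (A.2) still holds. Its tail shows that $\|E\hat\Gamma_K-\Gamma_K\|\le C/T$ on every block. Hence (E1) still holds with probability tending to one. Fix $g\in\mathcal G$; the bounds below are uniform in $g$.

**Step 2: the hardest nodes.** Pairs $(i,a)$ with $T^*I_{ia}>2\log N$ contribute at most $G/N$ to (1.3). The other values of $T^*I_{ia}$ lie in $[c\log N,2\log N]$. Hence some interval $[\kappa,\kappa+1]$ with $\kappa\ge c\log N$ contains at least $ce^\kappa/\log N$ of them. Keeping one pair per node gives a set $\mathcal A$ of pairs with $\log|\mathcal A|\ge\{1-o(1)\}\kappa$.

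**Step 3: a Gaussian coupling.** We complete the score to a martingale with deterministic quadratic variation; see Eldan et al. (2020) for a related device. Choose $\Sigma_k=(1+C\delta)\Gamma_{\mathcal N_k}$ so that $0\preceq\Sigma_k-\hat\Gamma_{\mathcal N_k}\preceq C'\delta\mathbf I$ on (E1).

In the sums defining $(\xi_{kj})_{j\in\mathcal N_k}$ and $\hat\Gamma_{\mathcal N_k}$, retain only the times $t$ for which
$$T^{-1}\sum_{u\le t}(y_{u-1}y_{u-1}^\top)_{\mathcal N_k}\preceq\Sigma_k.$$
This is a predictable rule. Call the resulting sums $\xi_k^\circ$ and $\Gamma_k^\circ$. With standard Gaussian vectors $\omega_k$, independent of each other and of the data, define a link matrix $Z$ by
$$
Z_k=\xi_k^\circ+T^{-1/2}(\Sigma_k-\Gamma_k^\circ)^{1/2}\omega_k.
$$
For fixed vectors $\alpha_k$, integrating out the $\omega_k$ gives
$$
Ee^{\mathrm i\sum_k\alpha_k^\top Z_k}=e^{-\sum_k\alpha_k^\top\Sigma_k\alpha_k/(2T)}\;E\exp\Big\{\mathrm i\sum_k\alpha_k^\top\xi_k^\circ+\frac1{2T}\sum_k\alpha_k^\top\Gamma_k^\circ\alpha_k\Big\}.
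$$
The last expectation equals one, because its integrand is the terminal value of a bounded exponential martingale. So the $Z_k$ are independent $N(0,\Sigma_k/T)$ vectors.

On (E1) no time is dropped. Given the data, $\langle D^{ia},Z-\xi\rangle$ is then centered Gaussian with variance at most $C\delta s_i/T$. By (A.1), with probability tending to one,
$$U_{ia}=\langle D^{ia},Z\rangle+o(I_{ia})\quad\text{for all }(i,a).$$

**Step 4: a wrong labeling is far more likely.** For $i\ne j$, summing (A.3) over the links at $j$ gives
$$|\langle D^{ia},D^{jb}\rangle_\Gamma|\le C\min(s_i,s_j)/d.$$
The Gaussian variables $\langle D^{ia},Z\rangle$, $(i,a)\in\mathcal A$, thus have variances $\{8+o(1)\}I_{ia}/T$ and correlations at most $C/d$. Compare them with equicorrelated variables by (T4). With probability tending to one, one of them exceeds $\{1-o(1)\}\sqrt{2\kappa}$ standard deviations.

Put $\theta=T/T^*\in[c,1-\epsilon/2]$. For that pair $(i,a)$, the log-likelihood ratio for replacing $g_i$ by $a$ is
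$$
TU_{ia}-\frac12\sum_t\|D^{ia}y_{t-1}\|^2\ge4\kappa\{\sqrt\theta-\theta-o(1)\}\ge c_\epsilon\log N.
$$
By the assumption on the prior, the posterior probability of the true labeling is then at most $N^{-c_\epsilon/2}$.

Given the data, at most $G!$ labelings agree with the estimate up to permutation. So the probability that the true labeling is among them and has posterior probability at most $N^{-c_\epsilon/2}$ is at most $G!\,N^{-c_\epsilon/2}$. This proves the theorem. ∎

### A.7 Proofs of Corollary 1 and Theorems 4 and 5

*Proof of Corollary 1.* By Chernoff bounds, every node has $\{\pi_b+o(1)\}\bar d$ followees and followers in each group $b$, with probability tending to one. The matrix Bernstein inequality gives Condition 3(b) with $A'=A$, $d'=\bar d$ and $d=2\bar d$. It also gives $\|B(\beta^0,g)-\bar B\|\to0$, where $\bar B=(\beta^0_{g_kg_j}/N)$.

Since $\|\nu\mathbf I+\bar B\|\le\rho$, the matrix $\Gamma$ is within $o(1)$ in norm of $\sum_q(\nu\mathbf I+\bar B)^q(\nu\mathbf I+\bar B)^{q\top}$. This sum equals $(1-\nu^2)^{-1}\mathbf I$ plus a matrix with entries $O(1/N)$. As $\bar d=o(N)$, it follows that $\|\Gamma_{\mathcal N_k}-(1-\nu^2)^{-1}\mathbf I\|\to0$ uniformly in $k$.

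Therefore $8I_{ia}=\{1+o(1)\}\|D^{ia}\|_F^2/(1-\nu^2)$ uniformly. Each group has of order $N$ members, so (1.3) gives the formula. ∎

*Proof of Theorem 4.* Put $Q_0=Q(\beta^0,g)=N\{1+o_p(1)\}$. With probability tending to one, the following three bounds hold:

- $Q^{(G)}\le Q_0$, by definition or by Theorem 3;
- $Q^{(G')}\ge Q_0-C\delta^{1/2}N/d$ for all $G'\le G_{\max}$, by (A.10);
- $Q^{(G')}\ge Q_0+cN/d$ for $G'<G$, by (A.10) and Lemma 5.

Thus $\log Q^{(G')}-\log Q^{(G)}$ is at least $c/d\gg\lambda$ for $G'<G$. It is at least $-C\delta^{1/2}/d=-o(\lambda)$ for $G'>G$. ∎

*Proof of Theorem 5.* By Theorems 1 and 3, we may replace $\hat g$ by $g$. The bounds in the preceding proof give $\hat\sigma\to1$ in probability.

Let $J=E\mathcal X_a^\top\mathcal X_a$. Since $\Gamma\succeq\mathbf I$ and group $a$ has at least $c_0N$ mixed nodes, every $u=(u_\beta,u_\nu,u_\zeta)$ satisfies
$$u^\top Ju\ge cT\{(N/d)\|u_\beta\|^2+Nu_\nu^2\}.$$
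Together with the assumption on the $z_i$, this makes $J$ positive definite. It also bounds the diagonal entries of $J^{-1}$ that correspond to network effects by $Cd/(NT)$.

The regressor vector $\mathcal X_{i(t-1)}$ is a deterministic linear image of $(1,(y_{t-1})_K)$ for the block $K=\mathcal N_i\cup\{i\}$. By (E1), the sample second moment matrix of the latter is within a factor $1\pm C\delta$ of its expectation, in the semidefinite order. Hence $J^{-1/2}\mathcal X_a^\top\mathcal X_aJ^{-1/2}\to\mathbf I$ in probability.

For deterministic unit vectors $u$, consider the martingale differences
$$V_t=\sum_{i:g_i=a}u^\top J^{-1/2}\mathcal X_{i(t-1)}\varepsilon_{it}.$$
Their conditional variances sum to $1+o_p(1)$. The regressors are affine in the independent sub-Gaussian innovations, so their fourth moments are controlled by their second moments. Minkowski's inequality and stationarity then give $EV_t^4\le C(EV_t^2)^2=C/T^2$, which is Lyapunov's condition.

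The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives $\sum_tV_t\to N(0,1)$. Therefore $J^{1/2}(\hat\vartheta_a-\vartheta_a)\to N(0,\mathbf I)$, and both claims follow from Slutsky's theorem. ∎
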